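# On Certifying Learning-based Conformal Novelty Detection: Robustness to Replacement Equals Identifiability under Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaDetect learns its score function from the batch that it tests, so a corrupted test sample can change the decisions on all the others. We show that, with logistic regression as the learner, one such sample can drive the false discovery rate (FDR) close to one through rejections of untouched nulls. We then determine when any procedure can withstand such attacks. A certificate that applies to every learner gives finite-sample FDR control against arbitrary replacement of $a$ of the $m$ test samples. When the number of novelties is much larger than $a\log(m/a)$, this protection is compatible with power tending to one if and only if the novelties remain identifiable after any $a$ samples are *deleted*. The condition on the number of novelties cannot be removed: with $n$ null samples and level $\alpha$, the sharp threshold is $a\log(m/a)/(\alpha\log(1+n/m))$. For kernel scores we give a polynomial-time version that also keeps its power under attack.

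## I. Introduction

Suppose that a user holds samples of typical events and wants to flag the atypical ones in a new batch, while controlling the false discovery rate (FDR). The method of Bates et al. [3] fixes a score function before it sees the batch. AdaDetect [2] trains the score on the batch itself, and can therefore find novelties that no score fixed in advance would separate from the nulls.

Zhang et al. [1] analyze AdaDetect when an attacker perturbs a fixed set of $a$ null test samples. Assuming that the perturbation is invariant to the order of the remaining nulls, they prove
$$
\mathrm{FDR}\le \frac{m_0-a}{m}\,\alpha+a\,\mathbb E\Big[\frac1{\widetilde R\vee 1}\Big].\tag{1}
$$
Here $m_0$ of the $m$ test samples are null, and $\widetilde R$ is the number of rejections after the attack. In this bound each attacked sample adds at most one false discovery, namely itself. An attacker has no reason to respect the invariance, however, and the query-based attack of [1] already violates it. This leads to two questions.

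*Can an attacker cause false discoveries among samples that it never touches?* It can. A single replaced sample can tell the learner which nulls belong to the test batch, and those nulls are then reported as novelties.

*When can a detector keep learning from the test batch and still be protected against this?* Up to a sharp condition on the number of novelties, this is possible exactly when the novelties can be identified after any $a$ samples are deleted. The attacker's freedom to insert arbitrary values, and the requirement of a distribution-free guarantee, then impose no further restriction.

### A. Contributions and Outline

We make four contributions. First, we give two one-sample attacks (Section III-A). One works against logistic regression for every null density, and the other needs only the test data. Second, we construct a scheme with finite-sample FDR control for every learner and every attack of a given size (Sections III-B and III-C). Third, in our main results, we bound the best power of *all* robust procedures from both sides by a deletion risk, and find the exact number of novelties at which a vanishing deletion risk becomes sufficient (Section IV). Fourth, we give a polynomial-time scheme for kernel scores (Section V). All results are theoretical.

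### B. Related Works

**FDR control under attack.** The closest work is [1], which analyzes attacks and leaves defenses open. Chen et al. [5] attack the Benjamini–Hochberg (BH) procedure [4] by moving $p$-values, in a model where the other $p$-values stay fixed. Bashari et al. [6] treat contaminated reference data. Balachandran [7] shows experimentally that an attacker who knows the calibration set can raise the false positive rate of an adaptive detector on clean inputs, and counters this with a second calibration set hidden from the attacker. Our guarantee needs no secret data.

Bounds on false discoveries that are uniform over the thresholds of one exchangeable score appear in [8], [9], and Lemma 1 below is an elementary bound of that type. Its extension to arbitrary rejection sets follows the interpolation idea of [10]. Paying for a data-dependent choice by its description length is standard in adaptive data analysis [11].

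**Poisoning and certified defenses.** One poisoned sample can steer linear or logistic regression [12]. Theorem 1(i) combines a variant of this observation with an argument about convex hulls. Partition-based methods certify individual predictions [13] and conformal prediction sets [14], and Balcan et al. [15] characterize the predictions that can be certified for a given hypothesis class. We instead certify a rejection set as a whole, with no hypothesis class.

The principle that stability under deletion protects against insertion underlies the resilience criterion in robust estimation [16]. There it is a sufficient condition on the clean data. Here it is also necessary, and the error guarantee holds whether or not it is satisfied. The filtering step of Section V adapts the spectral filters of [17], [18].

## II. Background

The user has nulls $Z_1,\dots,Z_n$ and test samples indexed by $\mathcal T=[n+1:n+m]$. The set $\mathcal T$ splits into nulls $\mathcal H_0$ and novelties $\mathcal H_1$, of sizes $m_0$ and $m_1$. For a rejection set $\mathcal R\subseteq\mathcal T$,
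$$
\mathrm{FDP}=\frac{|\mathcal R\cap\mathcal H_0|}{|\mathcal R|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \text{power}=\frac{\mathbb E|\mathcal R\cap\mathcal H_1|}{m_1\vee 1}.
$$
As in [1], [2], we assume the following.

**Assumption 1.** The samples $(Z_i:i\in[1:n]\cup\mathcal H_0)$ are exchangeable conditionally on $(Z_i:i\in\mathcal H_1)$.

### A. The AdaDetect Scheme [2]

Fix $0\le k<n$. The first $k$ nulls form the training set, and $\mathcal C=[k+1:n]$ is the calibration set, of size $\ell=n-k$. The *pool* is $\mathcal P=\mathcal C\cup\mathcal T$, of size $N=\ell+m$. A *learner* is a measurable real-valued map $s(z;Z_1,\dots,Z_k;M)$ whose last argument is an unordered multiset of any size. For $B\subseteq\mathcal P$, the scores after deleting $B$ are
$$
s_B(i)=s\big(Z_i;Z_1,\dots,Z_k;\{Z_j:j\in\mathcal P\setminus B\}\big),\qquad i\in\mathcal P\setminus B.
$$

**Step 1: Learn the scores.** Compute $s_\emptyset(i)$ for $i\in\mathcal P$.

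**Step 2: Form $p$-values.** For $i\in\mathcal T$, let $p_i=\big(1+|\{j\in\mathcal C:s_\emptyset(j)\ge s_\emptyset(i)\}|\big)/(\ell+1)$.

**Step 3: Test.** Run BH at level $\alpha\in(0,1)$.

In particular, if at least $h:=\lceil m/(\alpha(\ell+1))\rceil$ test samples score above every calibration sample, then all of them are rejected.

### B. Attacks and Robust Procedures

An *attack of size* $a\in[1:m]$ is any random vector $\widetilde Z$, jointly distributed with $Z$, such that $\mathcal A=\{i:\widetilde Z_i\ne Z_i\}$ satisfies $\mathcal A\subseteq\mathcal T$ and $|\mathcal A|\le a$. The attacker may use all data and labels. Each index keeps its original label, and a tilde marks a quantity computed from $\widetilde Z$.

A procedure, possibly using independent randomness, is *$(a,\alpha)$-robust* if its FDR on $\widetilde Z$ is at most $\alpha$ for every $\mathcal H_1$, every law satisfying Assumption 1, and every attack of size $a$.

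## III. One-sample Attacks and Certified Detection

### A. One-sample Attack Schemes

The first attack uses the information of the oracle attacker in [1], and the second uses only test samples. The proof is in Appendix A.

**Theorem 1.** *Let all $n+m$ samples be i.i.d. nulls in $\mathbb R^d$, and let the attacker replace only $Z_{n+m}$.*

*(i) Suppose the null law has a density, $k\ge1$ and $N\ge d+2$. Let the learner be ridge-penalized logistic regression with a free intercept, trained to separate the pool from the training set. Let $H$ count the marked items in $d$ draws without replacement from $N-1$ items, of which $m-1$ are marked. Some attack makes AdaDetect reject at least $h$ untouched samples with probability at least $\mathrm P(H\ge h)$.*

*(ii) Suppose the null law is $\mathcal N(0,I_d)$ and $s_\emptyset(i)=\sum_{j\in\mathcal P\setminus\{i\}}\langle Z_i,Z_j\rangle$. Fix $S\subseteq\mathcal T\setminus\{n+m\}$ with $r=|S|\ge h$, and let $\widetilde Z_{n+m}=r^{-1/2}\sum_{i\in S}Z_i$. If $N\to\infty$ and $d/(rN\log N)\to\infty$, then AdaDetect rejects all of $S$ with probability tending to one.*

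For $\ell=m=1000$, $\alpha=0.1$ and $d=30$, we have $h=10$. Part (i) then gives $\mathrm{FDR}>0.97$, while the right side of (1) is below $0.23$. Thus (1) depends essentially on its invariance assumption. In part (ii), the inserted sample has exactly the null distribution, so inspecting it alone reveals nothing.

**Remark 1.** No repair of AdaDetect preserves its power in every problem. Let the nulls be i.i.d. uniform on $\mathbb R/\mathbb Z$. Independently, place $m_1\ge h$ novelties at random test positions, uniformly distributed subject to summing to zero. Almost surely they form the only nonempty zero-sum subset of the pool, so a learner that flags this subset gives power one. But changing one sample of an all-null batch produces the same law of the observations. Every $(1,\alpha)$-robust procedure therefore has power at most $\alpha$.

### B. The Deletion-certified Scheme

In Remark 1, the evidence for all the discoveries disappears when one sample is deleted. The following scheme accepts only evidence that survives deletion.

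Fix $\delta\in(0,\alpha)$ and $b\in[a:m]$. For integers $c\ge0$ and real $v\ge cm/\ell$, let
$$
K_b=\sum_{j=0}^b\binom mj,\qquad L_c=\log\frac{K_b(c+1)(c+2)}{\delta},\qquad J(v,c)=(v+c)\,\mathrm{kl}\Big(\frac c{v+c}\,\Big\|\,\frac\ell N\Big),
$$
where $\mathrm{kl}$ is the Bernoulli relative entropy and $J(0,0)=0$. On this range, $J$ increases from $0$ to $\infty$ in $v$ and decreases in $c$. Hence $J(v,c)=L_c$ has a unique solution $v=u(c)$, and $u$ is nondecreasing. The inequality $\mathrm{kl}(x\|q)\ge(q-x)^2/(2q)$ for $x\le q$ gives
$$
u(c)\le\frac m\ell\,c+\frac N\ell\Big(\sqrt{2cL_c}+2L_c\Big).\tag{2}
$$
The first term is essentially the estimate of the number of false discoveries that BH uses. We will also use $\log K_b\le b\log(em/b)$.

For $B\subseteq\mathcal T$, define
$$
\Gamma_B(t)=\{i\in\mathcal T\setminus B:s_B(i)\ge t\},\qquad C_B(t)=|\{i\in\mathcal C:s_B(i)\ge t\}|.
$$

**Step 1: Optional filtering.** Choose $F\subseteq\mathcal T$ with $|F|\le b-a$, by any data-dependent rule.

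**Step 2: Refit.** Compute $\tilde s_B$ for each $B$ with $F\subseteq B\subseteq\mathcal T$ and $|B\setminus F|\le a$.

**Step 3: Bound the false discoveries.** With $B$ ranging over these sets, let
$$
\widehat V(\mathcal R)=\max_B\ \min_t\ \Big\{u\big(\widetilde C_B(t)\big)+\big|\mathcal R\setminus\widetilde\Gamma_B(t)\big|\Big\}.
$$

**Step 4: Reject.** Output either a set $\mathcal R\subseteq\mathcal T$ with $\widehat V(\mathcal R)\le(\alpha-\delta)|\mathcal R|$, chosen in any way, or the empty set.

### C. Analysis

**Theorem 2.** *Under Assumption 1, for every learner, the following holds with probability at least $1-\delta$, simultaneously for all attacks of size $a$ and all choices of $F$:*
$$
|\mathcal R\cap\mathcal H_0|\le\widehat V(\mathcal R)\quad\text{for all }\mathcal R\subseteq\mathcal T.
$$
*Consequently, the scheme is $(a,\alpha)$-robust.*

One of the refits deletes every attacked sample. The attacker influences that refit only through which samples are missing, and there are at most $K_b$ possibilities. The next lemma handles each of them.

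**Lemma 1.** *Fix $B\subseteq\mathcal T$. On the clean data, with probability at least $1-\delta/K_b$, we have $|\Gamma_B(t)\cap\mathcal H_0|\le u(C_B(t))$ for all $t$.*

*Proof.* By Assumption 1, the scores $s_B(i)$ for $i\in\mathcal C\cup(\mathcal H_0\setminus B)$ are exchangeable. Sorting them in decreasing order, with random tie-breaking, gives a uniformly random ordering. The fraction $q$ of calibration indices among them is at least $\ell/N$.

Suppose the bound fails at some $t$ with $C_B(t)=c$, and put $v=\lfloor u(c)\rfloor+1$. Then the ordering has at least $v+c$ entries, and its first $v+c$ entries include at most $c$ calibration indices. Hoeffding's bound for sampling without replacement [19, Theorems 1 and 4] states that $w$ draws contain at most $xw$ marked items with probability at most $e^{-w\,\mathrm{kl}(x\|q)}$, for $x\le q$. Since $c/(v+c)\le\ell/N\le q$, our event has probability at most $e^{-J(v,c)}\le e^{-L_c}$. Finally, $\sum_{c\ge0}e^{-L_c}=\delta/K_b$. ∎

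*Proof of Theorem 2.* With probability at least $1-\delta$, the conclusion of Lemma 1 holds for all $B\subseteq\mathcal T$ with $|B|\le b$. On this event take $B=F\cup\mathcal A$. The clean and attacked data agree outside $B$, so $\tilde s_B=s_B$. For all $\mathcal R$ and $t$,
$$
|\mathcal R\cap\mathcal H_0|\le|\Gamma_B(t)\cap\mathcal H_0|+|\mathcal R\setminus\Gamma_B(t)|\le u\big(\widetilde C_B(t)\big)+\big|\mathcal R\setminus\widetilde\Gamma_B(t)\big|.
$$
This proves the first claim. The output thus has $\mathrm{FDP}\le\alpha-\delta$ except with probability $\delta$, so its FDR is at most $\alpha$. ∎

## IV. The Cost of Robustness

### A. Characterization by Deletion

A *model* is any family $\mathcal M$ of joint laws of $\nu$ nulls and $m_1\ge1$ novelties in which the nulls are exchangeable given the novelties. We attach two quantities to it.

For the first, use $k$ nulls for training and put all other samples in the pool. The *deletion risk* is
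$$
\rho(k)=\inf_s\ \sup_{\mathcal M}\ \frac{\mathbb E\Delta}{m_1},\qquad \Delta=\max_{B\subseteq\mathcal P,\ |B|\le a}\ \sum_{i\in\mathcal P\setminus B}\big|s_B(i)-\mathbf 1\{i\in\mathcal H_1\}\big|,
$$
where $s$ ranges over $[0,1]$-valued learners. This quantity involves no inserted samples and no guarantee outside $\mathcal M$.

For the second, give the user $n$ nulls, and let the other $m=\nu-n+m_1$ samples form the test batch in uniformly random order. The *robust miss rate* is
$$
\eta(n,\alpha)=\inf_{(a,\alpha)\text{-robust procedures}}\ \sup_{\mathcal M}\ (1-\text{power}).
$$
Power is measured on clean data. Robustness is required under all laws satisfying Assumption 1, whether or not they belong to $\mathcal M$.

For the lower bound below and for Corollary 1, we take the sample space to be countable. This serves only to let us select approximate maximizers measurably.

**Theorem 3.** *For every model, all $0\le k<n\le\nu$ and all $a\in[1:m]$,*
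$$
\rho(n)-2\alpha\ \le\ \eta(n,\alpha)\ \le\ \frac{N}{\alpha\ell}\Big(32\,\rho(k)+\frac{10\log(4K_a/\alpha)}{m_1}\Big).
$$

The proof is in Appendix B. The upper bound comes from the deletion-certified scheme. For the lower bound, we turn an arbitrary robust procedure into a learner that fills the deleted positions so as to maximize the number of rejections. The deleted samples are one possible filling, so this number is large. Every filling is also an attack, so few of the rejections are false.

Now consider a sequence of models with $\nu\to\infty$. Call a sequence $n$ *balanced* if $n/\nu$ stays bounded away from $0$ and $1$.

**Corollary 1.** *Suppose that $m_1=O(\nu)$, $1\le a\le\nu$ and $a\log(e\nu/a)=o(m_1)$. The following are equivalent.*

*(i) $\rho(n)\to0$ for every balanced $n$.*

*(ii) $\eta(n,\alpha)\to0$ for every balanced $n$ and every $\alpha\in(0,1)$.*

*Proof.* Given (i), apply the upper bound with $k=\lfloor n/2\rfloor$. Then $N/\ell=O(1)$, $m_1\to\infty$ and $\log K_a=o(m_1)$, which gives (ii). Given (ii), the lower bound yields $\limsup\rho(n)\le2\alpha$ for every $\alpha$. ∎

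The budget $a$ is the same in both statements. Moreover, whenever some robust procedure achieves (ii), the deletion-certified scheme achieves it with a suitable learner.

### B. The Sharp Number of Novelties

The term $\log K_a\approx a\log(m/a)$ comes from a union bound, and (1) might suggest that it can be reduced to $a$. In fact no procedure can reduce it, even by a constant factor.

**Theorem 4.** *Fix $\alpha,\varepsilon\in(0,1)$. Let $m\to\infty$, $n/m\to\lambda\in(0,\infty)$ and $1\le a=o(m)$, and set*
$$
m^*=\frac{a\log(m/a)}{\alpha\log(1+\lambda)}.
$$

*(i) If $m_1\ge(1+\varepsilon)m^*$, then $\eta(n,\alpha)\to0$ for every sequence of models with $\rho(k)\to0$ for some $k=o(n)$. The deletion-certified scheme attains this.*

*(ii) If $a<m_1\le(1-\varepsilon)m^*$, there is a sequence of models with $\rho(k)=0$ for all $k$ and $\liminf\eta(n,\alpha)>0$.*

The proof is in Appendix C. The constant has a simple interpretation. By choosing which samples to overwrite, the attacker passes about $a\log(m/a)$ nats to the learner. Making a flagged null fall in the test batch costs $\log(1+\lambda)$ nats, and the FDR budget tolerates about $\alpha m_1$ such nulls.

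## V. A Polynomial-time Scheme for Kernel Scores

The general scheme may need $K_a$ refits. For kernel scores, a single spectral norm controls all of them.

Let $\psi$ be a symmetric kernel, which may depend on the training set. Let $G$ be the matrix indexed by $\mathcal P$ with $G_{ij}=\psi(Z_i,Z_j)$ for $i\ne j$ and zero diagonal. The scores are $s_B(i)=\sum_{j\in\mathcal P\setminus B}G_{ij}$. Fix a number of rounds $f$, and set $b=a+f\le m$.

**Step 1: Filter.** Start from $F=\emptyset$ and repeat the following $f$ times. Restrict $\widetilde G$ to the rows and columns in $\mathcal P\setminus F$, and find a unit eigenvector $x$ for an eigenvalue of largest modulus. Add to $F$ an index $i\in\mathcal T\setminus F$ drawn with probability proportional to $x_i^2$. If these weights all vanish, add nothing.

**Step 2: Bound the false discoveries.** Let $\Lambda$ be the spectral norm of the final restricted matrix, and let $\gamma_j=\Lambda\sqrt{a/j}$. Set
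$$
U(t)=\min_{j\in[1:N]}\Big\{a+j+u\big(\widetilde C_F(t-2\gamma_j)+j\big)\Big\}.
$$

**Step 3: Reject.** Output the largest $\widetilde\Gamma_F(t)$ with $U(t)\le(\alpha-\delta)|\widetilde\Gamma_F(t)|$, or the empty set if there is none.

It suffices to try the observed test scores as values of $t$, so the running time is polynomial. The next two results are proved in Appendix D.

**Theorem 5.** *The spectral scheme is $(a,\alpha)$-robust for every kernel.*

*Moreover, fix $\alpha$ and $\delta$. Let $m\to\infty$ with $m=O(\ell)$, $f\ge10a$, $f\to\infty$ and $f\log(em/f)=o(m_1)$. Suppose there are sequences $\theta\in\mathbb R$ and $\tau>0$, and a constant $c_0>0$, such that the clean data satisfy:*

*(a) $\mathrm P(\|G\|\le c_0\tau)\to1$;*

*(b) with $o_P(m_1)$ exceptions in the pool, novelties have $s_\emptyset(i)\ge\theta+\tau$ and nulls have $s_\emptyset(i)\le\theta-\tau$.*

*Then the power under attack tends to one, uniformly over attacks of size $a$.*

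A suitable $f$ exists whenever $a\log(em/a)=o(m_1)$.

**Corollary 2.** *Let the samples be independent, with nulls $\mathcal N(0,I_d)$ and novelties $\mathcal N(\mu,I_d)$, and let $\psi$ be the inner product. Conditions (a) and (b) hold if $d\ge N$, $m_1\to\infty$ and*
$$
\frac{m_1\|\mu\|^2}{\sqrt{Nd\log(eN/m_1)}}\to\infty.
$$

For example, take $\ell=m$, $d=m^2$, $m_1=m^{0.9}$ and $\|\mu\|^2=m^{0.7}$. If the direction of $\mu$ is uniformly random, the $\chi^2$-divergence of one novelty from the null is at most $e^{\|\mu\|^4/(2d)}-1\to0$. Hence no score fixed in advance separates novelties from nulls. In these dimensions, one sample destroys the FDR control of AdaDetect with the inner-product score, by Theorem 1(ii). With the same score, the spectral scheme keeps FDR control and power tending to one against $a=m^{0.89}$ arbitrary replacements.

## VI. Discussion

Robustness to replacement reduces to identifiability under deletion once there are enough novelties. Three questions remain open.

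**Intermediate power.** Corollary 1 characterizes when the robust power tends to one. When the deletion risk does not vanish, the two bounds in Theorem 3 do not match.

**Small batches.** For $n=m=1000$, $\alpha=0.1$ and $a=1$, the formula in Theorem 4 already gives $m^*\approx100$. Our schemes are therefore meant for batches with many novelties. Below the threshold, Theorem 4(ii) shows that further restrictions on the model or the attacker are needed, and it would be useful to identify natural ones.

**Other learners.** Theorem 2 covers random forests and neural networks, but we know no efficient way to evaluate the certificate for them when $a$ is large.

## Appendix A: Proof of Theorem 1

**Part (i).** We first find a harmful direction and then steer the learner to it.

Almost surely, the $N-1$ untouched pool samples are in general position, so every facet of their convex hull is a simplex with $d$ vertices. Pick a facet uniformly at random. By exchangeability, its vertex indices form a uniform $d$-subset, so the number of test samples among them has the law of $H$. If there are any, they span a face of the hull. Hence, for some vector $e$, the function $\langle e,\cdot\rangle$ is strictly larger on them than on every calibration sample. It suffices to make the fitted weight vector a positive multiple of $e$.

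Let $\varphi(x)=\log(1+\exp(-x))$. When $z$ is inserted, the learner minimizes
$$
\mathcal L(w,\beta)+\varphi(\langle w,z\rangle+\beta),
$$
where $\mathcal L$ collects the penalty and the losses of the other samples. This objective is smooth and strictly convex.

At $w=0$ it equals $k\varphi(-\beta)+N\varphi(\beta)$, which has a minimizer $\beta_0$. There, $\partial_\beta\mathcal L(0,\beta_0)=-\varphi'(\beta_0)>0$. For $(t,\beta)$ near $(0,\beta_0)$ we may therefore define
$$
z(t,\beta)=\frac{\nabla_w\mathcal L(te,\beta)}{\partial_\beta\mathcal L(te,\beta)},\qquad g(t,\beta)=\partial_\beta\mathcal L(te,\beta)+\varphi'\big(t\langle e,z(t,\beta)\rangle+\beta\big).
$$
We have $g(0,\beta_0)=0$ and $\partial_\beta g(0,\beta_0)=k\varphi''(-\beta_0)+N\varphi''(\beta_0)>0$. The implicit function theorem gives a solution of $g(t,\beta)=0$ with $t>0$.

Insert $z=z(t,\beta)$. The gradient of the objective at $(te,\beta)$ is $g(t,\beta)\,(z,1)=0$, so $(te,\beta)$ is the fitted parameter.

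**Part (ii).** For an untouched pool index $i$,
$$
\tilde s_\emptyset(i)=\mathbf 1\{i\in S\}\frac{\|Z_i\|^2}{\sqrt r}+\langle Z_i,T_i\rangle,\qquad T_i=\sum_{j\in\mathcal P\setminus\{i,n+m\}}\Big(1+\frac{\mathbf 1\{j\in S\}}{\sqrt r}\Big)Z_j.
$$
The vector $T_i$ is independent of $Z_i$ and has law $\mathcal N(0,v_iI_d)$ with $v_i\le4N$. By chi-square and Gaussian tail bounds, with probability at least $1-2Ne^{-d/16}-2/N$, all such $i$ satisfy
$$
d/2\le\|Z_i\|^2\le2d,\qquad|\langle Z_i,T_i\rangle|\le\sqrt{32Nd\log N}.
$$
If $d>512\,rN\log N$, every member of $S$ then scores above every calibration sample. ∎

## Appendix B: Proof of Theorem 3

**Upper bound.** Fix a $[0,1]$-valued learner. Run the scheme with $b=a$, $F=\emptyset$ and $\delta=\alpha/2$. Output $\mathcal R=\widetilde\Gamma_\emptyset(1/2)$ if it passes Step 4, and the empty set otherwise. This procedure is robust by Theorem 2.

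On clean data, thresholding any $s_B$ with $|B|\le a$ at $1/2$ misclassifies at most $2\Delta$ indices. Let $c_B=C_B(1/2)$, and let $e_B$ count the novelties outside $B\cup\Gamma_B(1/2)$. Then
$$
c_B+e_B\le2\Delta,\qquad|\mathcal R\cap\mathcal H_1|\ge m_1-2\Delta,\qquad\widehat V(\mathcal R)\le\max_B\{u(c_B)+e_B\}+2\Delta+a.\tag{3}
$$
The last inequality uses $|\mathcal R\setminus\Gamma_B(1/2)|\le|\mathcal R\cap\mathcal H_0|+e_B+|B|$.

Write $\kappa=N/\ell\ge1$ and $L=L_0=\log(4K_a/\alpha)$. Since $\sqrt{2cL_c}\le c/2+L_c$ and $L_c\le L+3c/2$, inequality (2) gives $u(c)\le6\kappa c+3\kappa L$. Also $a\le2L$, because $K_a\ge2^a$. Therefore $\widehat V(\mathcal R)\le14\kappa\Delta+5\kappa L$.

If $\mathcal R$ fails Step 4, then $\widehat V(\mathcal R)>\alpha m_1/2-\Delta$, and so $15\kappa\Delta+5\kappa L>\alpha m_1/2$. By Markov's inequality,
$$
1-\text{power}\le\frac{2\,\mathbb E\Delta}{m_1}+\frac{2\kappa(15\,\mathbb E\Delta+5L)}{\alpha m_1}\le\frac{\kappa}{\alpha}\cdot\frac{32\,\mathbb E\Delta+10L}{m_1}.
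$$
Take the supremum over $\mathcal M$ and the infimum over learners.

**Lower bound.** Let $\Psi$ be an $(a,\alpha)$-robust procedure with power at least $1-\eta'$ throughout $\mathcal M$. We may assume that $\Psi$ first shuffles the test batch uniformly. This leaves its power unchanged, and conditioning on the shuffle shows that it remains robust.

For a dataset $z$ and $i\in\mathcal T$, let
$$
\phi_i(z)=m_1\,\mathbb E_\Psi\Big[\frac{\mathbf 1\{i\in\Psi(z)\}}{|\Psi(z)|\vee m_1}\Big]\in[0,1],\qquad T(z)=\sum_{i\in\mathcal T}\phi_i(z)=\mathbb E_\Psi\min\{|\Psi(z)|,m_1\},
$$
where $\mathbb E_\Psi$ averages over the randomness of $\Psi$. Because of the shuffle, $\phi_i(z)$ depends only on $z_i$, the $n$ given nulls, and the multiset of test samples. Under every law in $\mathcal M$ and every attack $\widetilde Z$ of size $a$,
$$
\mathbb E\,T(Z)\ge(1-\eta')m_1,\qquad\mathbb E\sum_{i\in\mathcal H_0}\phi_i(\widetilde Z)\le\alpha m_1.\tag{4}
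$$

Fix $\epsilon>0$ and define a learner with $k=n$, so that $\mathcal P=\mathcal T$. Given the $n$ nulls and a multiset of $m-j$ samples with $j\le a$, it appends $j$ samples that bring $T$ within $\epsilon$ of its supremum over all such completions. It scores each original sample by its value of $\phi$ in the completed dataset.

For $|B|\le a$, let $Z^B$ be the dataset in which the positions in $B$ hold the samples appended after $B$ is deleted. Since $Z$ itself is one completion, $T(Z^B)\ge T(Z)-\epsilon$. Hence
$$
\begin{aligned}
\sum_{i\in\mathcal T\setminus B}\big|s_B(i)-\mathbf 1\{i\in\mathcal H_1\}\big|
&\le\sum_{i\in\mathcal H_0}\phi_i(Z^B)+\sum_{i\in\mathcal H_1}\big(1-\phi_i(Z^B)\big)\\
&=m_1-T(Z^B)+2\sum_{i\in\mathcal H_0}\phi_i(Z^B)\\
&\le m_1-T(Z)+\epsilon+2\sum_{i\in\mathcal H_0}\phi_i(Z^B).
\end{aligned}
$$
Let $B^*$ maximize the left side. Then $Z^{B^*}$ is an attack of size $a$, so (4) gives $\mathbb E\Delta\le(\eta'+2\alpha)m_1+\epsilon$. Letting $\epsilon\to0$ yields $\rho(n)\le\eta'+2\alpha$. ∎

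## Appendix C: Proof of Theorem 4

Note that $m^*\to\infty$, $a=o(m^*)$ and $m^*=o(m)$.

**Part (i).** Use the procedure from the upper bound in Appendix B, with $\delta=1/m_1$ and a learner satisfying $\sup_{\mathcal M}\mathbb E\Delta=o(m_1)$. For some $\epsilon_m\to0$, we have $2\Delta\le\epsilon_mm_1$ with probability tending to one, uniformly over $\mathcal M$.

Fix $\alpha'\in(\alpha/(1+\varepsilon),\alpha)$ and put $v=\alpha'm_1$. Write $\mathrm{Ent}$ for the binary entropy. Uniformly over $c\le\epsilon_mm_1$, we eventually have $v\ge cm/\ell$ and
$$
J(v,c)\ge v\log\frac Nm-(v+c)\,\mathrm{Ent}\Big(\frac c{v+c}\Big)=(\alpha'-o(1))\,m_1\log(1+\lambda).
$$
On the other hand,
$$
L_c\le a\log\frac{em}a+O(\log m_1)\le\Big(\frac{\alpha}{1+\varepsilon}+o(1)\Big)m_1\log(1+\lambda).
$$
Thus $u(c)\le\alpha'm_1$ eventually. By (3), $\widehat V(\mathcal R)\le(\alpha'+o(1))m_1$ and $|\mathcal R\cap\mathcal H_1|\ge(1-o(1))m_1$ with probability tending to one. So $\mathcal R$ passes Step 4, and the power tends to one.

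**Part (ii).** We construct two experiments whose observations have nearly the same law. They are compared by a second-moment argument of the kind used for the leftover hash lemma [20].

*Common ingredients.* Let
$$
r=\min\{m_1-a,\ \lfloor(1-\varepsilon/2)\alpha m^*\rfloor\},\qquad q=m_1-a-r.
$$
In both experiments, $q$ test samples are novelties equal to a special symbol $\star$. Let $\mathcal T'$ consist of the other $m'=m-q$ test indices, and let $I=[1:n]\cup\mathcal T'$.

Each $i\in I$ carries a pair $(X_i,Y_i)$. Under a base law $\mathrm P_0$, the *names* $X_i$ are a uniformly random permutation of $[1:n+m']$. Independently, the $Y_i$ are i.i.d. uniform modulo $Q=\binom{n+m'-a}{r}$.

Fix a bijection between residues modulo $Q$ and $r$-subsets of $[1:n+m'-a]$. For $B\subseteq\mathcal T'$ with $|B|=a$, the residue $\sum_{i\in I\setminus B}Y_i$ selects such a subset. Let $S_B\subseteq I\setminus B$ consist of the indices whose names have these ranks among the names outside $B$. Call $B$ *good* if $S_B\subseteq\mathcal T'$, and let $W$ be the number of good sets.

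Given the names, $S_B$ is uniform, so $B$ is good with probability $\binom{m'-a}{r}/Q$. For $B\ne B'$, each of the two sums contains a term missing from the other, so the two residues are independent. The events that the sets are good are therefore pairwise independent. With $w=\mathbb E_0W$, it follows that $\mathrm{Var}_0W\le w$ and
$$
w=\binom{m'}a\frac{\binom{m'-a}r}{\binom{n+m'-a}r}\ge\Big(\frac{m-m_1}a\Big)^a\Big(\frac{m-m_1}{n+m}\Big)^r.
$$
By the choice of $r$, we have $\log w\ge(\varepsilon/2-o(1))\,a\log(m/a)\to\infty$.

*Attack experiment.* Draw $(X,Y)\sim\mathrm P_0$, with all indices in $I$ null. If $W>0$, the attacker picks a good $B$ uniformly. It replaces each sample in $B$ with a *tag*, a new symbol that lists the names in $S_B$. This is an attack of size $a$ on data satisfying Assumption 1.

*Clean experiment.* Draw $(X,Y,B)$ with mass function $\mathrm P_0(x,y)\mathbf 1\{B\text{ good}\}/w$, and put the same tags in $B$. Declare the novelties to be the $\star$ samples together with $B\cup S_B$, which makes $m_1$ in total. In both experiments, the test batch is then shuffled.

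Given $B$, the event $\{S_B=S\}$ is invariant under permuting the pairs indexed by $I\setminus(B\cup S)$. Hence the nulls of the clean experiment are exchangeable given its novelties, and this experiment defines a model.

*The deletion risk is zero.* The learner flags all tags and $\star$ symbols. If a tag survives the deletion, the learner reads $S_B$ from it. Otherwise exactly $B$ was deleted, and the learner computes $S_B$ from the remaining pairs in the training set and the pool.

*No robust procedure has full power.* For an $(a,\alpha)$-robust procedure with output $\mathcal R$, let
$$
g=\frac{(\min\{|\mathcal R|,m_1\}-q)_+}{m_1}\in[0,1].
$$
The attack experiment has only $q$ novelties, so there $\mathrm{FDP}\ge g$ and $\mathbb E_{\rm attack}\,g\le\alpha$.

The two experiments give a good triple $(x,y,B)$ the masses $\mathrm P_0(x,y)/W$ and $\mathrm P_0(x,y)/w$, and they produce the observations from it in the same way. Therefore
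$$
\mathbb E_{\rm clean}\,g\le\mathbb E_{\rm attack}\,g+\mathbb E_0(W/w-1)_+\le\alpha+w^{-1/2}.
$$
The power in the clean experiment is at most $q/m_1+\mathbb E_{\rm clean}\,g$. We conclude that
$$
\eta(n,\alpha)\ge\frac{a+r}{m_1}-\alpha-w^{-1/2}\ge\min\Big\{1,\ \frac{1-\varepsilon/2}{1-\varepsilon}\,\alpha\Big\}-\alpha-o(1),
$$
and the right side has a positive limit. ∎

## Appendix D: Proofs of Theorem 5 and Corollary 2

**Robustness.** Let $B=F\cup B'$, where $B'\subseteq\mathcal T\setminus F$ and $|B'|\le a$. On $\mathcal P\setminus B$, the vector $\tilde s_F-\tilde s_B$ equals $\widetilde G\mathbf 1_{B'}$, whose norm there is at most $\Lambda\sqrt a$. Thus at most $j$ scores differ by more than $\gamma_j$. It follows that
$$
\big|\widetilde\Gamma_F(t)\setminus\widetilde\Gamma_B(t-\gamma_j)\big|\le a+j,\qquad\widetilde C_B(t-\gamma_j)\le\widetilde C_F(t-2\gamma_j)+j.
$$
Since $u$ is nondecreasing, $\widehat V(\widetilde\Gamma_F(t))\le U(t)$, and Theorem 2 applies.

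**The filter.** Condition on $Z$ and $\widetilde Z$. Consider a round in which the current norm $\Lambda'$ exceeds $2\|G\|$. Split $\mathcal P\setminus F$ into the attacked indices $A=\mathcal A\setminus F$ and the untouched indices $D$. The block of $\widetilde G$ on $D\times D$ is a block of $G$, so the eigenvector equation on $D$ gives
$$
\Lambda'\|x_D\|\le\|G\|\,\|x_D\|+\Lambda'\|x_A\|.
$$
Hence $\|x_D\|\le2\|x_A\|$, and so $\|x_A\|^2\ge1/5$. The round therefore removes an attacked index with conditional probability at least $1/5$.

The norm never increases, and it is at most $\|G\|$ once all attacked indices have been removed. Since $f\ge10a$, Chernoff's bound gives
$$
\mathrm P(\Lambda>2\|G\|)\le\mathrm P\big(\mathrm{Bin}(f,1/5)<a\big)\le e^{-f/40}\to0.
$$

**Power.** Work on the event $\Lambda\le2\|G\|\le2c_0\tau$. On $\mathcal P\setminus(F\cup\mathcal A)$,
$$
\tilde s_F-s_\emptyset=\widetilde G\mathbf 1_{\mathcal A\setminus F}-G\mathbf 1_{\mathcal A\cup F}.
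$$
This vector has norm at most $3c_0\tau\sqrt b$, so at most $36c_0^2b=o(m_1)$ of its entries exceed $\tau/2$ in modulus.

Take $t=\theta+\tau/2$ and $j=\lceil64c_0^2a\rceil=o(m_1)$, so that $\gamma_j\le\tau/4$. By (b), the set $\widetilde\Gamma_F(t)$ contains $m_1-o_P(m_1)$ novelties, and $\widetilde C_F(t-2\gamma_j)\le\widetilde C_F(\theta)=o_P(m_1)$. Since $N/\ell=O(1)$ and $\log K_b=o(m_1)$, inequality (2) gives $U(t)=o_P(m_1)$. With probability tending to one, the output therefore contains $\widetilde\Gamma_F(t)$. None of these bounds depends on the attack. ∎

**Proof of Corollary 2.** Put $\sigma=m_1\|\mu\|^2$, $\theta=\sigma/2$ and $\tau=\sigma/4$. The hypotheses imply $\sigma/N\to\infty$. Together with $N/m_1\ge\log(eN/m_1)$, this gives
$$
\frac{\sigma^2}{(m_1\sigma+Nd)\log(eN/m_1)}\to\infty.\tag{5}
$$

For (b), write $s_\emptyset(i)=\langle Z_i,T_i\rangle$ with $T_i=\sum_{j\in\mathcal P\setminus\{i\}}Z_j$. The score of a novelty has mean $(1-1/m_1)\sigma$ and variance at most $N\sigma+m_1\sigma+Nd=o(\sigma^2)$. Hence only $o_P(m_1)$ novelties score below $3\sigma/4$.

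Given $T_i$, the score of a null is $\mathcal N(0,\|T_i\|^2)$. Moreover, $\|T_i\|^2\le2m_1\sigma+8Nd$ except with probability $e^{-d/2}$. The expected number of nulls scoring above $\sigma/4$ is thus at most
$$
N\exp\Big(-\frac{\sigma^2}{32(2m_1\sigma+8Nd)}\Big)+Ne^{-d/2},
$$
which is $o(m_1)$ by (5).

For (a), write the $N\times d$ matrix of pool samples as $\xi\mu^\top+E$, where $\xi$ indicates the novelties and $E$ has i.i.d. standard Gaussian entries. Then $G$ is the off-diagonal part of
$$
M=\|\mu\|^2\xi\xi^\top+\xi(E\mu)^\top+(E\mu)\xi^\top+(EE^\top-dI_N),
$$
so $\|G\|\le2\|M\|$. The first term has norm $\sigma$, and the next two have norm $O_P(\sqrt{N\sigma})$. By [21, Theorem II.13], all singular values of $E$ lie within $\sqrt N+x$ of $\sqrt d$ with probability at least $1-2e^{-x^2/2}$. As $d\ge N$, the last term has norm $O_P(\sqrt{Nd})$. Therefore $\|G\|\le3\sigma=12\tau$ with probability tending to one. ∎
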